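\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Kr}{\mathcal K_r}
\newcommand{\Sr}{\mathcal S_r}
\newcommand{\Hi}{\mathcal H^\infty}
\newcommand{\Ht}{\widetilde H}
\newcommand{\Ord}{\mathcal R}
\newcommand{\En}{\mathcal E}
\newcommand{\vep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}

\title{Stability conditions of optimal worst-case order\\ for integral delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
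\begin{abstract}
Ortiz, Egorov and Mondi\'e characterized the stability of integral delay systems by the positivity of an infinite sequence of block matrices $\Kr$ formed from values of the delay Lyapunov matrix. Let $n$ be the dimension of the system, and let $\Lambda$ bound the product of the delay and the total variation of the kernel. We show that, whenever a Lyapunov matrix exists and $r\ge 2n\Lambda$, the matrix $\Kr$ is nonsingular and has as many negative eigenvalues as the system has unstable roots. No bound on the Lyapunov matrix is needed. For $\Lambda$ above an absolute constant, we also determine, up to absolute factors, the least order that decides stability for all such systems. It is $\Lambda\sqrt n$ for $n\le\Lambda$ and $(n\Lambda)^{3/4}/\sqrt{\log(2+n/\Lambda)}$ for $n\ge\Lambda$.
\end{abstract}

\section{Introduction}

An integral delay equation (IDE) is a renewal equation with finite memory. Such equations describe populations and epidemics~\cite{KM,BC}. In control, they govern the internal dynamics of the predictor laws used for finite spectrum assignment, and their stability matters for the implementation of these laws~\cite{MO,MKL}.

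Functionals with prescribed derivative~\cite{Kh} were constructed for IDEs by Melchor-Aguilar, Kharitonov and Lozano~\cite{MKL}. In this framework, Ortiz, Egorov and Mondi\'e~\cite{OEM} considered IDEs that have a Lyapunov matrix and no imaginary eigenvalues. They proved that exponential stability is equivalent to $\Kr>0$ for all $r\ge2$, where $\Kr$ is an $nr\times nr$ array built from values of the Lyapunov matrix. Mondi\'e, Egorov and Ortiz~\cite{MEO} later showed that the criterion can be tested in finitely many operations, and proposed the reduction of the sufficient order as a research direction.

For differential delay systems, finite criteria appear in~\cite{GEM}. Their size has been reduced by polynomial approximation~\cite{BGS,PBM}, discretized functionals~\cite{AB} and exponential test functions~\cite{Al}. The usual argument compares an approximation error with a negative value of the functional. The resulting order involves a bound on the Lyapunov matrix, which blows up near the stability boundary.

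Here we keep the matrix $\Kr$ of~\cite{OEM} unchanged and determine how large $r$ has to be. We give an explicit sufficient order that is linear in the variation of the kernel and independent of the Lyapunov matrix. We show that from this order on, $\Kr$ also counts the unstable roots. Finally, when the product of delay and variation exceeds an absolute constant, we prove upper and lower bounds that match up to absolute factors. Only a constant factor can therefore be gained by any order that depends just on this product and on the dimension. We are not aware of earlier results of these three kinds for $\Kr$.

Instead of approximating an unstable solution, we study the inverse of a convolution operator on functions with zero mean on each grid cell. The facts about this operator in Theorem~\ref{thT} belong to the theory of Krein orthogonal functions. The inversion formula is due to Gohberg and Heinig~\cite{GH}, and the root count for the operator to Ellis, Gohberg and Lay~\cite{EGL} and Dym~\cite{Dym}. We also borrow Carleman's estimate for regularized determinants (see~\cite{Si}), the $\bar\partial$ correction used in proofs of the corona theorem, and the two-constants argument (see~\cite{Ga}).

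Sections~\ref{secSys} and~\ref{secAux} describe the system and some tools. Section~\ref{secLyap} relates the Lyapunov matrix to the convolution operator. The estimates of Section~\ref{secKey} lead to the main result in Section~\ref{secMain}, which is followed by examples and a conclusion. The longer proofs are in the appendix.

\textit{Notation:} We write $s=\sigma+i\omega$, $\hat f(s)=\int e^{-st}f(t)\,dt$, $G^\sharp(s)=G^T(-s)$ and $\beta(s)=\int_0^1e^{-st}dt$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the spectral or the $L^2$ norm. The inner product is $\ip fg=\int f^*g$. Functions on $[0,h]$ are extended by zero, and $\Pi_t$ is multiplication by the indicator of $(-\infty,t)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{The System}\label{secSys}

We study the system
\begin{equation}\label{sys}
x(t)=\int_{-h}^0F(\theta)x(t+\theta)\,d\theta,\qquad t\ge0,
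\end{equation}
where $x(t)\in\R^n$, $h>0$, and $F$ has bounded variation. Put $A(t)=F(-t)$ on $[0,h]$ and $A(t)=0$ elsewhere.

Fix a matrix $W>0$. Let $V>0$ be any upper bound for the total variation of $W^{1/2}AW^{-1/2}$ over $\R$, in the spectral norm. The jumps at $0$ and $h$ are included. Set
\[
\Lambda=hV .
\]
The change of state $x\mapsto W^{1/2}x$ replaces $W$ by $I$ and acts by congruence on the matrices $U$ and $\Kr$ defined below. We therefore take $W=I$ throughout.

\section{Auxiliary Elements}\label{secAux}

The \emph{eigenvalues} of~\eqref{sys} are the zeros of $\det H$, where $H=I-\hat A$. Integration by parts gives
\begin{equation}\label{Hbound}
\|H(s)-I\|\le V/|s|,\qquad \sigma\ge0 .
\end{equation}
Let $\kappa$ be the number of eigenvalues with $\sigma>0$, counted with multiplicity.

We use two standard facts. First, the system is exponentially stable if and only if it has no eigenvalue with $\sigma\ge0$ (see~\cite{BC} and the last appendix of~\cite{OEM}). Second, let $G$ be $H$ or $H^\sharp$. By the local Smith form, the solutions $e^{\lambda t}p(t)$, with $p$ a vector polynomial, of the homogeneous convolution equation with symbol $G$ form a space whose dimension is the order of $\lambda$ as a zero of $\det G$.

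A function $G$ bounded on the imaginary axis also denotes the operator $\hat y\mapsto G\hat y$ on $L^2(\R)$. For example,
\[
(H^\sharp y)(t)=y(t)-\int_0^hA^T(\theta)y(t+\theta)\,d\theta .
\]
Let $\Hi$ be the class of bounded analytic functions on $\sigma>0$. For $G\in\Hi$, the norm $\|G\|_\infty$ is the essential supremum over the axis, and $G$ is \emph{causal}: $\Pi_tG=\Pi_tG\Pi_t$.

\begin{lemma}\label{lemN}
Let $\mathcal N=\{\xi\in L^2(\R):\xi=\Pi_0\xi,\ \Pi_0H\xi=0\}$. If there are no imaginary eigenvalues, then $\dim\mathcal N\le\kappa$. Every $\xi\in\mathcal N$ satisfies $\|\xi'\|_{L^2(-\infty,0)}\le V\|\xi\|$.
\end{lemma}
\begin{proof}
The function $f=H\xi$ is supported in $[0,h]$, and $\hat\xi=H^{-1}\hat f$ on the axis. Subtract the principal parts of $H^{-1}\hat f$ in $\sigma>0$. The remainder lies in the Hardy spaces $\mathcal H^2$ of both half-planes, so it vanishes. Hence, on $t<0$, $\xi$ is an exponential polynomial solution with exponents in $\sigma>0$. The last claim follows from $\xi'=dA*\xi$ on $t<0$.
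\end{proof}

\section{The Lyapunov Matrix and the Convolution Operator}\label{secLyap}

\begin{definition}[\cite{OEM}]\label{defU}
Suppose $\det H(0)\ne0$. Put $K_0=-H(0)^{-1}$, $S=K_0\int_{-h}^0\theta F(\theta)d\theta\,K_0$ and $P=S^TK_0-K_0^TS$. A \emph{Lyapunov matrix} is a real, locally absolutely continuous function $U$, with bounded first and second weak derivatives on each compact interval not containing $0$ in its interior, such that
\begin{align}
U(\tau)&=\int_{-h}^0U(\tau+\theta)F(\theta)\,d\theta,\qquad\tau\ge0,\label{dyn}\\
U(-\tau)&=U^T(\tau)+P-\tau K_0^TK_0,\qquad\tau\in\R.\label{sym}
\end{align}
\end{definition}

The statement that a Lyapunov matrix exists always includes $\det H(0)\neq0$. The test matrix of~\cite{OEM} is
\[
\Kr=\big[L(ih/r,jh/r)\big]_{i,j=1}^r,\qquad
L(\tau_1,\tau_2)=U(0)-U(-\tau_1)-U(\tau_2)+U(\tau_2-\tau_1).
\]
The next two lemmas are proved in Appendix~\ref{appU}.

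\begin{lemma}\label{lemk}
Let $\det H(0)\ne0$. Every Lyapunov matrix satisfies $U'(+0)-U'(-0)=-I$. The formula $k(t)=-U''(t)$, $t\ne0$, defines a bijection between Lyapunov matrices and real locally bounded solutions of
\begin{equation}\label{keq}
k(-t)=k^T(t),\qquad k(t)=A(t)+\int_0^hk(t-\theta)A(\theta)\,d\theta\quad\text{for almost all }t>0 .
\end{equation}
\end{lemma}

The \emph{Lyapunov condition} says that there is no $\lambda$ for which both $\lambda$ and $-\lambda$ are eigenvalues. The following statement was expected in~\cite{OEM} and is classical for differential systems~\cite{Kh}. We need its formula for the lower bound.

\begin{lemma}\label{lemEx}
Let $\det H(0)\ne0$. There is exactly one Lyapunov matrix if and only if the Lyapunov condition holds. In that case, with $\Phi=(HH^\sharp)^{-1}$,
\begin{equation}\label{kform}
k(t)=k_0(t)+k_1(t)+k_1^T(-t),\qquad \hat k_0(i\omega)=\Phi(i\omega)-I,\qquad k_1(t)=\sum_\lambda\Res_{s=\lambda}e^{st}\Phi(s),
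\end{equation}
where $\lambda$ runs over the distinct eigenvalues in $\sigma>0$.
\end{lemma}

Given a Lyapunov matrix, define on $L^2(0,h)$ the self-adjoint operator
\[
T=I+\mathbf K,\qquad(\mathbf Kf)(t)=\int_0^hk(t-\theta)f(\theta)\,d\theta .
\]
Let $\delta=h/r$, and let $\Sr$ be the space of functions that are constant on each cell $(j\delta,(j+1)\delta)$. By Lemma~\ref{lemk},
\[
L(\tau_1,\tau_2)=\min(\tau_1,\tau_2)I+\int_{h-\tau_1}^h\int_{h-\tau_2}^hk(t-\theta)\,d\theta\,dt .
\]
Thus \emph{$\Kr$ is the matrix of the form $\ip f{Tf}$ on $\Sr$}, in the basis given by the indicators of the intervals $(h-j\delta,h)$.

The next theorem adapts results of~\cite{GH,EGL,Dym}. Appendix~\ref{appT} contains a direct proof.

\begin{theorem}\label{thT}
Suppose that a Lyapunov matrix exists. Then $T$ is invertible and has exactly $\kappa$ negative eigenvalues, and~\eqref{sys} has no imaginary eigenvalues. There is a function $\Ht$, with $I-\Ht$ the transform of a real function in $L^2(0,h)$, for which the following hold.
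\begin{enumerate}
\item[i)] $\Ht^\sharp\Ht=HH^\sharp$ and $\det\Ht=\det H$. In particular, $\Theta=H^{-1}\Ht^\sharp=H^\sharp\Ht^{-1}$ is unitary on the axis, where $H$ and $\Ht$ have the same singular values.
\item[ii)] For $y\in L^2(0,h)$, put $u=\Pi_h\Ht y$ and $v=\Pi_0H^\sharp y$. Then
\begin{equation}\label{GS}
q(y):=\ip y{T^{-1}y}=\|u\|^2-\|v\|^2,\qquad v-\Pi_0\Theta u\in\mathcal N .
\end{equation}
\item[iii)] If $n=1$, then $\Ht=H$ and the Lyapunov condition holds.
\end{enumerate}
\end{theorem}

\section{Key Results}\label{secKey}

Up to and including Theorem~\ref{thUp}, we assume that a Lyapunov matrix exists. The complement $\Sr^\perp$ consists of the functions with zero mean on every cell.

\begin{lemma}\label{lemRed}
If $q(y)>0$ for all nonzero $y\in\Sr^\perp$, then $\Kr$ is nonsingular and has exactly $\kappa$ negative eigenvalues.
\end{lemma}
\begin{proof}
If $f\in\Sr$ and $Tf\in\Sr^\perp$, then $q(Tf)=0$, so $f=0$. Hence $\Kr$ is nonsingular, and $L^2(0,h)$ is the direct sum of $\Sr$ and $T^{-1}\Sr^\perp$. These spaces are orthogonal for the form $\ip f{Tf}$, which is positive on the second one. So $\Kr$ and $T$ have the same number of negative eigenvalues.
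\end{proof}

The norm of $H^{-1}$ on the axis cannot be bounded in terms of $\Lambda$. A scalar factor removes this difficulty.

\begin{lemma}\label{lemm0}
Put $E(s)=I-\frac s{s+V}H(s)$, $z(s)=\frac{2V}{s+V}$ and $m_0=\det(I-E)\exp(\tr E-nz)$. Then $m_0$ and $m_0\Ht^{-1}$ belong to $\Hi$, and
\[
\|m_0\|_\infty\le1,\qquad\|m_0\Ht^{-1}\|_\infty\le\sqrt e,\qquad|m_0(i\omega)-1|\le4nV/|\omega| .
\]
\end{lemma}
\begin{proof}
By~\eqref{Hbound}, $\|E\|\le|z|$ for $\sigma\ge0$. Since $m_0$ contains the factor $\det H=\det\Ht$, both functions are in $\Hi$.

On the axis, $\re z=|z|^2/2$. The singular values $d_j$ of $I-E$ therefore satisfy $\sum d_j^2\le n-2\re\tr E+2n\re z$, and so
\[
|m_0|\le\prod_jd_je^{(1-d_j^2)/2}.
\]
Each factor is at most one. Hence $|m_0|\le1$ and $|m_0|\le\sqrt e\min_jd_j$. Together with $\|\Ht^{-1}\|=\|H^{-1}\|\le1/\min_j d_j$, this gives the first two bounds.

Next, $m_0=\prod_j\mu_j$, where $\mu_j=(1-\lambda_j)e^{\lambda_j-z}$ and $\lambda_j$ are the eigenvalues of $E$. The inequality $|(1-\lambda)e^\lambda|\le e^{|\lambda|^2/2}$ gives $|\mu_j|\le1$. Also,
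\[
|\mu_j-1|\le|e^{-z}-1|+e^{-|z|^2/2}\cdot\tfrac12|z|^2e^{|z|}\le|z|+|z|^2 .
\]
Since $|\mu_j-1|\le2$ as well, we get $|\mu_j-1|\le2|z|$. Thus $|m_0-1|\le2n|z|$.
\end{proof}

\begin{theorem}\label{thLin}
If $r>(4n+\sqrt e)\Lambda/\pi$, then $q$ is positive on $\Sr^\perp\setminus\{0\}$. For $n=1$, the condition $r>2\Lambda/\pi$ suffices.
\end{theorem}
\begin{proof}
The primitive $Y$ of $y\in\Sr^\perp$ vanishes at all grid points, so Wirtinger's inequality gives $\|Y\|\le\delta\|y\|/\pi$. Hence $\|Gy\|\le a\delta\|y\|/\pi$ whenever $\|G(i\omega)\|\le a/|\omega|$.

As $v=\Pi_0(H^\sharp-I)y$, we obtain $\|v\|\le V\delta\|y\|/\pi$. By causality,
\[
\sqrt e\,\|u\|\ge\|\Pi_h(m_0\Ht^{-1})\Ht y\|=\|\Pi_hm_0y\|\ge(1-4nV\delta/\pi)\|y\| .
\]
For $n=1$ we have directly $\|u\|\ge(1-V\delta/\pi)\|y\|$. Now use~\eqref{GS} and $V\delta=\Lambda/r$.
\end{proof}

The dependence on $n$ can be reduced. Define
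\[
\Ord(n,\Lambda)=\Lambda\sqrt{\frac{n\nu}{\log(2\nu)}},\qquad\nu=\sqrt{1+n/\Lambda}.
\]
The following two theorems are proved in Appendices~\ref{appUp} and~\ref{appLow}.

\begin{theorem}\label{thUp}
There is an absolute constant $C_*$ such that $q$ is positive on $\Sr^\perp\setminus\{0\}$ whenever $\Lambda\ge1$ and $r\ge C_*\Ord(n,\Lambda)$.
\end{theorem}

\begin{theorem}\label{thLow}
There are absolute constants $c_*>0$ and $\Lambda_0\ge1$ with the following property. For every $n\ge1$ and $\Lambda\ge\Lambda_0$, some unstable system~\eqref{sys} of dimension $n$ with $hV\le\Lambda$ satisfies the Lyapunov condition and has $\Kr>0$ for all $r\le c_*\Ord(n,\Lambda)$.
\end{theorem}

\section{Main Result: Stability Conditions}\label{secMain}

Let $r_{\rm opt}(n,\Lambda)$ be the least $r$ such that $\Kr>0$ implies exponential stability for all systems of dimension $n$ with $hV\le\Lambda$ that have a Lyapunov matrix.

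\begin{theorem}\label{thMain}
Suppose that $r\ge2n\Lambda$, or that $\Lambda\ge1$ and $r\ge C_*\Ord(n,\Lambda)$.
\begin{enumerate}
\item[i)] For every Lyapunov matrix of~\eqref{sys}, the matrix $\Kr$ is nonsingular. Its number of negative eigenvalues equals the number of eigenvalues of~\eqref{sys} with positive real part, counted with multiplicity.
\item[ii)] System~\eqref{sys} is exponentially stable if and only if a Lyapunov matrix exists and $\Kr>0$ for this single value of $r$.
\end{enumerate}
Moreover, for all $n\ge1$ and $\Lambda\ge\Lambda_0$,
\[
c_*\Ord(n,\Lambda)<r_{\rm opt}(n,\Lambda)\le\lceil C_*\Ord(n,\Lambda)\rceil .
\]
\end{theorem}
\begin{proof}
Since $4n+\sqrt e<2\pi n$, item i) follows from Lemma~\ref{lemRed} and Theorems~\ref{thLin} and~\ref{thUp}.

\textit{Necessity:} An exponentially stable system satisfies the Lyapunov condition, so it has a Lyapunov matrix by Lemma~\ref{lemEx}. As $\kappa=0$, item i) gives $\Kr>0$.

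\textit{Sufficiency:} If $\Kr>0$, then $\kappa=0$ by item i). Theorem~\ref{thT} excludes imaginary eigenvalues, so the system is exponentially stable.

The bounds on $r_{\rm opt}$ follow from item ii) and Theorem~\ref{thLow}.
\end{proof}

\begin{remark}
Up to absolute factors, $\Ord(n,\Lambda)$ is $\Lambda\sqrt n$ for $n\le\Lambda$ and $(n\Lambda)^{3/4}/\sqrt{\log(2+n/\Lambda)}$ for $n\ge\Lambda$. We have not evaluated $C_*$, $c_*$ or $\Lambda_0$. In computations one should use $r\ge2n\Lambda$, or $r>2\Lambda/\pi$ when $n=1$. Optimality refers to the worst case, and a particular system may be decided at a lower order.
\end{remark}

\section{Illustrative Examples}

\begin{example}
For the delayed double integrator treated in~\cite{MKL,OEM}, the internal dynamics has $n=1$, $h=1$ and $F(\theta)=c_2-c_1\theta$. By Theorem~\ref{thLin} and Lemma~\ref{lemRed}, every order
\[
r>\tfrac2\pi\big(|c_1|+|c_2|+|c_1+c_2|\big)
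\]
is exact. For instance, $\mathcal K_{13}$ gives the number of unstable roots at every point of the square $|c_1|,|c_2|\le5$ where the Lyapunov matrix exists, however close the point is to a stability boundary.
\end{example}

\begin{example}\label{exLow}
Let $n=1$ and $h>2$. Take $A(t)=\pi\sin\pi t$ on $[0,1]$, $A(t)=\pi\cos\pi(t-h+1)$ on $[h-1,h]$, and $A=0$ otherwise. Then $V=6\pi$. Since $H(0)=-1$ and $H(+\infty)=1$, the system is unstable.

Substitution shows that the function equal to $0$ for $|t|<h-1$ and to $\pi$ for $h-1<|t|<h$ solves~\eqref{keq} on $(0,h)$. The same equations extend it to a solution $k$ on $\R$. Hence a Lyapunov matrix exists, and the Lyapunov condition holds by Theorem~\ref{thT}.

If $\delta\ge1$ and $f\in\Sr$ has real values $a_1,\dots,a_r$, then
\[
\ip f{Tf}=\delta\sum_ja_j^2+\pi a_1a_r .
\]
So $\Kr>0$ for all $r<2h/\pi=\Lambda/(3\pi^2)$. Linear growth in $\Lambda$ is thus necessary even for scalar equations.
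\end{example}

\section{Conclusion}

When a Lyapunov matrix exists, one matrix $\Kr$ decides the stability of an integral delay system and counts its unstable roots. Its order can be fixed in advance from the dimension, the delay and the variation of the kernel. For $\Lambda\ge\Lambda_0$, the best such order is $\Ord(n,\Lambda)$ up to absolute factors. The best constants remain to be found.

\appendix

\section{Proof of Lemmas~\ref{lemk} and~\ref{lemEx}}\label{appU}

\textit{Lemma~\ref{lemk}.} Put $H_0=H(0)$ and $A_1=\int tA(t)dt$. Let $U$ have the regularity of Definition~\ref{defU} and satisfy~\eqref{dyn}. Suppose that $U(-t)=U^T(t)+P_1-tX$ for some constant matrices $P_1$ and $X$. The function $G=H^\sharp U$ then satisfies
\[
G(t)=H_0^T(P_1+tX)-A_1^TX\quad(t\le0),\qquad G=G*A\quad(t\ge0).
\]
Compare the values and the one-sided derivatives at zero. Since $G-U$ is continuously differentiable, we obtain
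\begin{equation}\label{jump}
P_1=H_0^{-T}A_1^TX-XA_1H_0^{-1},\qquad U'(+0)-U'(-0)=-H_0^TXH_0 .
\end{equation}
For a Lyapunov matrix, $X=K_0^TK_0$, so the jump is $-I$. Differentiating~\eqref{dyn} and~\eqref{sym} twice gives~\eqref{keq}.

Conversely, given a solution $k$, set
\[
U(t)=U_0+U_1t-\tfrac12|t|I-\int_0^t(t-\theta)k(\theta)d\theta .
\]
By~\eqref{keq}, $U-U*A$ is affine on $t\ge0$. The constants contribute $(U_0+U_1t)H_0+U_1A_1$ to it, so exactly one choice of them gives~\eqref{dyn}. The symmetry assumed above holds with $P_1=U_0-U_0^T$ and $X=U_1+U_1^T$. Now~\eqref{jump} gives $X=K_0^TK_0$ and then $P_1=P$. \qed

\medskip
\textit{Lemma~\ref{lemEx}.} Assume the Lyapunov condition. The transform of $k_0-k_0*A-A$ is $(H^\sharp)^{-1}-I$. For $t>0$ this function therefore equals $\sum_\lambda\Res_{s=-\lambda}e^{st}H^\sharp(s)^{-1}$. Since $\Phi^T(s)=\Phi(-s)$,
\[
k_1^T(-t)=-\sum_\lambda\Res_{s=-\lambda}e^{st}\Phi(s),
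\]
and the contribution of this term to $k-k*A$ cancels the previous sum. Finally, $k_1-k_1*A=0$, because $(H^\sharp)^{-1}$ is analytic at each $\lambda$. So~\eqref{kform} solves~\eqref{keq}. It is real and locally square integrable, hence locally bounded by~\eqref{keq}.

Let $k$ now be the difference of two solutions. The function $G=H^\sharp k$ vanishes for $t<0$ and satisfies $G=G*A$ for $t>0$, so $G=0$. The one-sided Laplace transform of $k$ thus equals both $p_+H^{-1}$ and $(H^\sharp)^{-1}p_-$, where $p_+$ and $p_-$ are transforms of bounded functions on $[0,h]$ and $[-h,0]$. By the Lyapunov condition it is entire. By~\eqref{Hbound} it is bounded, and it tends to zero as $s\to+\infty$. Hence $k=0$.

If the Lyapunov condition fails, take $\lambda\ne0$ and nonzero vectors with $a^TH(-\lambda)=b^TH(\lambda)=0$. The real and imaginary parts of $e^{\lambda t}ab^T+e^{-\lambda t}ba^T$ can be added to any solution of~\eqref{keq}. \qed

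\section{Proof of Theorem~\ref{thT}}\label{appT}

\textit{Part one: invertibility.} The function $k*A$ is locally Lipschitz, so $k$ has bounded variation on $[-h,h]$. Hence $\mathbf K$ maps $L^2(0,h)$ boundedly into the Sobolev space $W^{1,2}(0,h)$. For $f\in W^{1,2}$,
\begin{equation}\label{comm}
(\mathbf Kf)'(t)=(\mathbf Kf')(t)+k(t)f(0)-k(t-h)f(h).
\end{equation}
Let $y_j=Tf_j$ with $f_j\in W^{1,2}$. By~\eqref{comm},
\[
\ip{y_1'}{f_2}=\ip{f_1'}{y_2}+f_1(0)^*(y_2-f_2)(0)-f_1(h)^*(y_2-f_2)(h).
\]
Integration by parts yields
\begin{equation}\label{CD}
\ip{y_1'}{f_2}+\ip{f_1}{y_2'}=f_1(h)^*f_2(h)-f_1(0)^*f_2(0).
\end{equation}
Equation~\eqref{keq} says that $TA=k$ on $(0,h)$. Therefore $y=Tf$ implies
\[
f(0)=y(0)-\int_0^h(TA)^Tf\,dt=(H^\sharp y)(0).
\]
If $Tf=0$, then $f\in W^{1,2}$ and $f(0)=0$. By~\eqref{CD}, $f(h)=0$, and by~\eqref{comm}, $Tf'=0$. The kernel of $T$ is thus a finite-dimensional space that is invariant under differentiation and whose elements vanish at zero. Such a space is trivial. Since $\mathbf K$ is compact, $T$ is invertible. Its inverse $I-\mathbf KT^{-1}$ preserves $W^{1,2}$.

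\textit{Part two: the inverse.} Let $B=T^{-1}k(\cdot-h)$ and $\Ht(s)=I-\int_0^he^{-st}B^T(h-t)dt$. As above, $y=Tf$ implies $f(h)=(\Ht y)(h)$. For a smooth function $y$ on $\R$, let $y_\tau$ be the restriction of $y(\tau+\cdot)$ to $[0,h]$. By~\eqref{CD},
\begin{equation}\label{dq}
\frac d{d\tau}q(y_\tau)=|(\Ht y)(h+\tau)|^2-|(H^\sharp y)(\tau)|^2 .
\end{equation}
The choice $y=e^{i\omega t}a$ gives $\Ht^\sharp\Ht=HH^\sharp$. For $y$ supported in $(0,h)$, integration over $[-h,0]$ gives the formula for $q$ in~\eqref{GS}. It extends to $L^2(0,h)$ by density.

Suppose that $H^\sharp(\lambda)a=\Ht(\lambda)a=0$. Then $f_1=T^{-1}(e^{\lambda t}a)$ vanishes at $0$ and $h$. By~\eqref{CD}, $(s+\bar\lambda)\ip{f_1}{e^{st}b}=0$ for all $s$ and $b$. Hence $f_1=0$ and $a=0$. Since $|H^\sharp(i\omega)a|=|\Ht(i\omega)a|$, there are no imaginary eigenvalues. The same observation gives iii) once the determinants are shown to agree.

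\textit{Part three: the determinants.} Fix a real $s$. Let $T_s=I+\mathbf K_s$ be the operator with kernel $k_s(t)=e^{-st}k(t)$, which is similar to $T$. Put
\[
R_1f=k_s\int_0^hf,\qquad R_2f\equiv(\mathbf K_sf)(h),\qquad(Jf)(t)=\int_t^hf,\qquad Df=(\mathbf K_sf)'.
\]
The equations for $A$ and $B$ give
\[
\det(I-T_s^{-1}R_1)=\det H(s),\qquad\det(I-T_s^{-1}R_2)=\det\Ht(s).
\]
We have $T_s-R_2=I-JD$, and~\eqref{comm} applied to $k_s$ gives $T_s-R_1=I-DJ$. Here $J$ is Hilbert--Schmidt and $D$ is bounded, so these two operators have the same regularized determinant $\det_2$. For $R$ of finite rank~\cite[Chapter 9]{Si},
\[
{\det}_2(T_s-R)={\det}_2(T_s)\det(I-T_s^{-1}R)\,e^{\tr R}.
\]
Since $\tr R_1=\tr R_2=\int_0^h\tr k_s$ and $\det_2T_s\ne0$, we get $\det H=\det\Ht$.

\textit{Part four: the root count.} Put $\xi=v-\Pi_0\Theta u$. By causality,
\[
\Pi_0H\xi=\Pi_0(HH^\sharp y-\Ht^\sharp u)=\Pi_0\Ht^\sharp(\Ht y-u)=0,
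\]
because $\Ht y-u$ is supported in $t\ge h$ and $\Ht^\sharp$ advances by at most $h$. Thus $\xi\in\mathcal N$.

If $v\perp\mathcal N$, then $\|v\|^2=\ip v{\Theta u}\le\|v\|\|u\|$, so $q(y)\ge0$. By Lemma~\ref{lemN}, $T$ has at most $\kappa$ negative eigenvalues.

The exponential polynomial solutions of $H^\sharp y=0$ that decay at $+\infty$ form a space of dimension $\kappa$. On this space, \eqref{dq} gives $q(y_0)=-\int_h^\infty|\Ht y|^2dt\le0$. As $T$ is invertible, it has at least $\kappa$ negative eigenvalues. \qed

\section{Proof of Theorem~\ref{thUp}}\label{appUp}

Rescale time so that $V=1$ and $h=\Lambda\ge1$. Assume $\delta\le1$; this is checked at the end.

\textit{Part one: two scalar functions.} Let $\lambda_1,\dots,\lambda_\kappa$ be the eigenvalues in $\sigma>0$, and let $\varphi(t)=\log^+(\|H(it)^{-1}\|/2)$. By~\eqref{Hbound}, $|\lambda_j|\le1$ and $\varphi(t)=0$ for $|t|\ge2$. Define
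\[
m(s)=\prod_j\frac{s-\lambda_j}{s+\bar\lambda_j}\,\exp\Big(-\frac1\pi\int\frac{\varphi(t)\,dt}{s-it}\Big),\qquad
\gamma=2\sum_j\re\lambda_j+\frac1\pi\int\varphi .
\]
Then $|m(i\omega)|=e^{-\varphi(\omega)}$. The functions $m$, $m\Ht^{-1}$ and $m_0/m$ are in $\Hi$. By their boundary values and Lemma~\ref{lemm0}, their norms are at most $1$, $2$ and $1$.

For $|s|\ge4$ and $\sigma\ge0$, the quantity
\[
-\log|m(s)|=\frac12\sum_j\log\Big(1+\frac{4\sigma\re\lambda_j}{|s-\lambda_j|^2}\Big)+\frac1\pi\int\frac{\sigma\varphi(t)\,dt}{|s-it|^2}
\]
lies between $c\gamma\sigma/|s|^2$ and $C\gamma\sigma/|s|^2$. Since $\|E(4)\|\le2/5$, we have $|m(4)|\ge|m_0(4)|\ge e^{-Cn}$. Hence $\gamma\le Cn$, and for an absolute constant $C_0$,
\begin{equation}\label{mlow}
\tfrac12\|\Ht(s)^{-1}\|\le|m(s)|^{-1}\le e^{C_0n\sigma/|s|^2},\qquad|s|\ge4,\ \sigma\ge0 .
\end{equation}
The formula for $m$ is analytic in $|s|>2$. In that region $m(\bar s)=\overline{m(s)}$, $|m|\ge1$ for $\sigma\le0$, and $m(s)=1-\gamma/s+O(s^{-2})$.

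Write $s_j=s+2\pi ij/\delta$ and put
\[
\rho(s)=\beta(s\delta)\prod_{j\ge1}m(s_j)m(s_{-j}),\qquad\vep=\delta+C_0n\delta^2 .
\]
The product converges locally uniformly, $\|\rho\|_\infty\le1$, and $\rho(0)=1$. For $|s|\le1/\delta$ we have $|s_j|\ge5|j|/\delta$ and $|\beta(s\delta)|\ge1/4$. So $\rho$ is analytic in this disc, and~\eqref{mlow} gives
\begin{equation}\label{rholow}
|\rho(s)|^{-1}\le4e^{\vep\max(\sigma,0)},\qquad|s|\le1/\delta .
\end{equation}
The Schwarz lemma, applied to $1/\rho-1$ in $|s|\le1/\vep$, then yields
\begin{equation}\label{rhoone}
|1-\rho(i\omega)|\le C\min(1,\vep|\omega|).
\end{equation}

\begin{lemma}\label{lemAl}
Let $y\in\Sr^\perp$ and $G\in\Hi$, with $\|G(i\omega)\|\le a/|\omega|$. Then $\|\Pi_hG\rho y\|\le a\delta\|u\|$.
\end{lemma}
\begin{proof}
Put $\beta_j=\beta(s_j\delta)$. The function $\beta_0\hat y$ is the transform of a moving average of $y$ that vanishes on $\delta\mathbb Z$. By Poisson summation, $\sum_j\beta_j\hat y(s_j)=0$ almost everywhere on the axis. Thus $G\rho y=\mathcal M(my)$, where
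\[
\widehat{\mathcal Mw}(s)=-G(s)\sum_{j\ne0}\rho_j(s)\beta_j\hat w(s_j)
\]
and $\rho_j$ is the product defining $\rho$ without the factors $\beta_0$ and $m(s_j)$. Each term of this sum is a causal operator applied to $w$.

On the axis, $\sum_j|\beta_j|^2=1$. The Cauchy--Schwarz inequality gives
\[
|\widehat{\mathcal Mw}|^2\le a^2\,\frac{1-|\beta_0|^2}{\omega^2}\sum_j|\hat w(s_j)|^2 .
\]
The identities $\sum_j(\theta+\pi j)^{-2}=\csc^2\theta$ and $\sum_j(\theta+\pi j)^{-4}=\csc^4\theta-\frac23\csc^2\theta$ imply
\[
\sum_j\frac{1-|\beta_j|^2}{|s_j|^2}=\frac{\delta^2}6 .
\]
So the series for $\mathcal Mw$ converges in $L^2$, $\mathcal M$ is causal, and $\|\mathcal M\|\le a\delta/\sqrt6$. Finally, $\|\Pi_hmy\|=\|\Pi_hm\Ht^{-1}u\|\le2\|u\|$.
\end{proof}

Suppose now that $q(y)\le0$ for some nonzero $y\in\Sr^\perp$. The map $y\mapsto u$ is the identity plus a Volterra operator, so $u\ne0$. We may normalize $\|u\|\le\|v\|=1$. Assume also that, for some number $R$,
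\begin{equation}\label{par}
\vep\le\tfrac14,\qquad R\ge4,\qquad R^2\ge4C_0n/h,\qquad8R\delta\le1 .
\end{equation}

\textit{Part two: $v$ is close to $\Theta u$.} Lemma~\ref{lemAl} with $G=e^{-sh}(H^\sharp-I)$ gives
\begin{equation}\label{rv}
\|\Pi_0\rho v\|\le\delta .
\end{equation}
The function $\xi=v-\Pi_0\Theta u\in\mathcal N$ has norm at most $2$. By Lemma~\ref{lemN}, its derivative $\xi'$ on $t<0$ has norm at most $2$, and hence $|\xi(-0)|\le C$. Since $i\omega\hat\xi=\widehat{\xi'}-\xi(-0)$, inequality~\eqref{rhoone} gives $\|(1-\rho^\sharp)\xi\|\le C\sqrt\vep$. With~\eqref{rv}, we get $|\ip v\xi|\le C\sqrt\vep$. Therefore
\begin{equation}\label{close}
\|v-\Theta u\|^2\le2-2\re\ip v{\Theta u}=2\re\ip v\xi\le C\sqrt\vep .
\end{equation}

\textit{Part three: $v$ has little energy at high frequencies.} Take a smooth radial function $0\le\chi\le1$, with $\chi=0$ for $|s|\le R$, $\chi=1$ for $|s|\ge2R$, and $|\nabla\chi|\le2/R$. Define
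\[
Q(s)=\frac1\pi\iint_{\re\zeta>0}\frac{\bar\partial\chi(\zeta)\,e^{-\zeta h}\Ht(\zeta)^{-1}}{\rho(\zeta)(s-\zeta)}\,d^2\zeta .
\]
By \eqref{mlow}, \eqref{rholow} and~\eqref{par}, the integrand has norm at most $CR^{-1}e^{-h\re\zeta/2}/|s-\zeta|$. It is supported in $|\zeta|\le2R$. Using $|s-\zeta|\ge|\re(s-\zeta)|^{1/2}|\im(s-\zeta)|^{1/2}$ and $h\ge1$, we obtain $\|Q\|\le CR^{-1/2}$ everywhere. Also $\|Q(s)\|\le C/|s|$ for $|s|\ge4R$.

The function $Q$ is continuous, and $\bar\partial Q=\bar\partial\chi\,e^{-sh}\Ht^{-1}/\rho$ in $\sigma>0$. Consequently
\[
G_1=\chi e^{-sh}\Ht^{-1}-\rho Q,\qquad G_2=(1-\chi)e^{-sh}\rho^{-1}I+Q\Ht
\]
belong to $\Hi$. They satisfy $G_1\Ht+G_2\rho=e^{-sh}I$ and $\|G_2(i\omega)\|\le CR/|\omega|$.

Apply this identity to $y$. Since $\Pi_he^{-sh}y=0$, Lemma~\ref{lemAl} gives
\[
\|\Pi_0e^{sh}G_1u\|=\|\Pi_hG_1u\|\le CR\delta .
\]
On the axis, $\Ht^{-1}-\Theta=(I-H^\sharp)\Ht^{-1}$ has norm at most $2/R$ for $|\omega|\ge R$. Thus $\|e^{sh}G_1-\chi\Theta\|\le CR^{-1/2}$ on the whole axis. Together with~\eqref{close} and $v=\Pi_0v$, this gives
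\begin{equation}\label{high}
\ip v{\chi v}\le C\eta,\qquad\eta=\vep^{1/4}+R\delta+R^{-1/2}.
\end{equation}

\textit{Part four: the contradiction.} Put $z=s/(s+8R)$. By~\eqref{rholow}, $1/\rho$ is an analytic function of $z$ in $|z|\le1/2$, bounded by $M=4e^{8\vep R}$. Let $\psi$ be its Taylor polynomial in $z$ of degree $\lceil\log_2(2M)\rceil$. Cauchy's estimates give $\|\psi\|_\infty\le8M^2$. They also give $|1-\psi\rho|\le1/2$ on the part $|\omega|\le2R$ of the axis, where $|z|\le1/4$. By~\eqref{rv} and~\eqref{high},
\[
1\le\|\Pi_0\psi\rho v\|+\|(1-\psi\rho)v\|\le8M^2\delta+\tfrac12+CM^2\sqrt\eta .
\]
Hence
\begin{equation}\label{contr}
1\le Ce^{32\vep R}\eta .
\end{equation}

Choose $R=R_0\nu$, with an absolute constant $R_0\ge\max(4,2\sqrt{C_0})$. The hypothesis on $r$ reads $n\delta^2\le\log(2\nu)/(C_*^2\nu)$. Since $\nu^2\le2n$, for $C_*\ge1$ we have
\[
\delta\le CC_*^{-1}\nu^{-5/4},\qquad\vep\le CC_*^{-1}\nu^{-1}\log(2\nu).
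\]
If $C_*$ is large compared with $R_0$, then $\delta\le1$, conditions~\eqref{par} hold, and $e^{32\vep R}\le(2\nu)^{1/8}$. The right side of~\eqref{contr} is then at most $C(C_*^{-1/4}+R_0/C_*+R_0^{-1/2})$. This is less than one if first $R_0$ and then $C_*$ are chosen large. \qed

\section{Proof of Theorem~\ref{thLow}}\label{appLow}

If $n$ is below an absolute constant, then $\Ord(n,\Lambda)\le C\Lambda$, and it suffices to pad the kernel of Example~\ref{exLow} with zeros. We may therefore assume that $N=\lfloor(n-3)/2\rfloor$ is large. The delay $h$ will also exceed an absolute constant.

The system has one unstable mode and two amplifying chains of length $N$. One chain forces a component of a step function to be small near $t=h$. The other then forces the amplitude of the unstable mode to be small.

\textit{Part one: the system.} For real $\lambda\ne0$, put $E_\lambda(s)=1-\beta(s)/\beta(\lambda)$. It has a simple zero at $\lambda$ and no other zero in $\sigma\ge0$. For $\lambda<0$ this follows from $|\beta(s)|\le1<\beta(\lambda)$. For $\lambda>0$, put $a=1/\beta(\lambda)$. A zero satisfies $s\ne0$ and $|s-a|=ae^{-\sigma}$, which excludes $\sigma=0$. If $\sigma>0$, this equality gives $a\beta(\sigma)\le1=a|\beta(s)|$, so $s$ is real and equals $\lambda$.

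Put $\ell=h-1$ and $d(s)=\beta(1-s)$. For $\sigma\le0$, the product $|1-s|\,|d(s)|$ lies between $1-e^{-1}$ and $1+e^{-1}$. Define
\begin{gather*}
H_1=E_1\,(1+e^{-s\ell}d^2/20),\qquad H_2=E_{-2},\\
g=100e^{-s\ell}d,\qquad g_0(s)=e^{-sh}d(s)E_{-1}(-s)E_2(-s).
\end{gather*}
Then $g_0(1)=g_0(-2)=H_2(-2)=0$. The function $(s+2)/g_0$ is analytic for $\sigma\le0$, and there
\begin{equation}\label{g0}
|(s+2)/g_0(s)|\le C|1-s|^2e^{-h|\sigma|}.
\end{equation}

We specify $H$ by writing out the equations $HX=\hat f$ for $X=(X_1,X_2,Y_1,\dots,Y_N,Z_0,\dots,Z_N)$. With the abbreviation $Y_0=H_2X_2$, they are
\begin{gather*}
H_1X_1=\hat f_1,\qquad H_2X_2-g_0X_1=\hat f_2,\qquad Z_0-\frac{H_2X_2-g_0X_1}{s+2}=\hat f^z_0,\\
Y_l-gY_{l-1}=\hat f^y_l,\qquad Z_l-gZ_{l-1}=\hat f^z_l,\qquad l=1,\dots,N .
\end{gather*}
For even $n$, add one component with zero kernel.

The matrix $I-H$ is the transform of a real kernel supported in $[0,h]$. Division by $s+2$ preserves this support, because both numerators vanish at $-2$. The matrix consists of $g$ times a partial shift, and of a fixed number of other entries. Hence the variation of the kernel is at most an absolute constant $V_0$, and $\|H(i\omega)\|\le C$. Take $h=\Lambda/V_0$.

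The only zero of $\det H=H_1H_2$ in $\sigma\ge0$ is the simple zero $s=1$. Moreover, $|H_1(-1)|\ge ce^h$ and $H_2(-1)\ne0$. So the system is unstable and satisfies the Lyapunov condition.

Let $f\in\Sr$ be real and nonzero. Put $X=H^{-1}\hat f$ and $\En^2=\frac1{2\pi}\int|X(i\omega)|^2d\omega$, so that $\|f\|\le C\En$. Since $g_0(1)=0$, only $X_1$ can have a pole at $1$. Call its residue $\alpha$. Formula~\eqref{kform} gives
\[
\ip f{Tf}=\En^2+2\Res_{s=1}X^T(-s)X(s)=\En^2+2\alpha X_1(-1).
\]
Also $|X_1(-1)|\le Ce^{-h}|\hat f_1(-1)|\le C\En$. It therefore suffices to make $|\alpha|/\En$ smaller than a given absolute constant.

We use the parameters
\[
\mu=\max\{1,c_2\sqrt{N/h}\},\quad J=\lceil C_2\log(2\mu)\rceil,\quad\vep=J/\mu,\quad r_0=\lfloor c_3h\sqrt{N/\vep}\rfloor .
\]
The absolute constants $C_2\ge20$, $c_2\le1$ and $c_3\le1$ are chosen in this order, and before the lower bounds on $h$ and $N$. Below, $c$ and $C$ do not depend on these three constants. We have $N^{-1/2}\le\vep\le2C_2$, so we may assume $2\vep\le\ell$.

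Since $\Sr\subset\mathcal S_{jr}$ for integers $j\ge1$, it is enough to treat $r_0/2<r\le r_0$. For large $N$ we then have
\begin{equation}\label{mesh}
N^{-1}\le\delta\le1,\qquad\vep/\delta\ge c_3N^{1/4}/4,\qquad N\delta\ge c_3^{-2}\vep/\delta .
\end{equation}

\textit{Part two: an estimate for a chain.} Put
\[
\zeta(s)=-s-\frac1\ell\log\frac{1-s}{30},\qquad D=\{\sigma<0,\ \re\zeta>0\},\qquad
\vartheta(s)=\frac1\pi\int_{-20}^{20}\re\frac1{\zeta(s)-it}\,dt .
\]
In $D$ we have $|g|\ge2$. The function $\vartheta$ is harmonic there, and $c\re\zeta/|1-s|^2\le\vartheta\le1$. At boundary points of $D$ off the imaginary axis, $\re\zeta=0$ and $|\omega|\ge29$. Thus $|\im\zeta|>20$, and $\vartheta$ vanishes at these points.

\begin{lemma}\label{lemCh}
Let $p_0,\dots,p_N$ be analytic in $\sigma<0$, and bounded and continuous in $\sigma\le0$. Put $\Psi=\sum_lg^{-l}p_l$. Let $\mathcal P$ be the Poisson integral in $\sigma<0$ of $|g^N\Psi|^2+\sum_l|p_l|^2$. Then $\sum_l|p_l|^2\le\mathcal P$, and $|\Psi|^2\le2\cdot4^{-N\vartheta}\mathcal P$ in $D$.
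\end{lemma}
\begin{proof}
The first claim follows from subharmonicity. The function $4^{N\vartheta}|\Psi|^2$ is bounded and subharmonic in $D$. At boundary points on the axis, its upper limit is at most $|g^N\Psi|^2\le\mathcal P$. At the other boundary points it is at most $\frac43\sum_l|p_l|^2\le2\mathcal P$. The maximum principle for functions bounded above completes the proof.
\end{proof}

In both applications below, the boundary function of $\mathcal P$ has integral at most $C\En^2$.

\textit{Part three: $f_2$ is small near $h$.} Apply Lemma~\ref{lemCh} to $\Psi=e^{sh}\frac{s+2}{1-s}g^{-N}Z_N$, for which
\[
p_0=e^{sh}\frac{\hat f_2+(s+2)\hat f_0^z}{1-s},\qquad p_l=e^{sh}\frac{s+2}{1-s}\hat f_l^z\quad(l\ge1).
\]
On the segment $\sigma=-1/\delta$, $|\omega|\le3\pi/\delta$, we have $\re\zeta\ge1/(2\delta)$, $\vartheta\ge c\delta$, $\mathcal P\le C\En^2$ and $|g|^{-1}\le C\delta^{-1}e^{-\ell/\delta}$. For small $c_3$, \eqref{mesh} gives
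\[
|p_0|\le C\En\big(2^{-cN\delta}+\delta^{-1}e^{-\ell/\delta}\big)\le C\En\delta^{-1}e^{-2\vep/\delta}.
\]
Put $z=e^{s\delta}$. Since $f$ is a step function,
\[
p_0=\frac{z-1}{s(1-s)}\big(a(z)+(s+2)b(z)\big),
\]
where $a$ and $b$ are polynomials. The coefficient $a_j$ is the value of $f_2$ on $(h-(j+1)\delta,h-j\delta)$.

Evaluate this formula at $s$ and $s+2\pi i/\delta$, with $|\omega|\le\pi/\delta$, and eliminate $b$. We obtain $|a(z)|\le C\En\delta^{-3}e^{-2\vep/\delta}$ on $|z|=e^{-1}$. Cauchy's estimates for $j<\vep/\delta$, together with~\eqref{mesh}, give
\begin{equation}\label{lock}
\int_{h-\vep}^h|f_2|\,dt\le\eta_N\En,\qquad\eta_N=CC_2N^3e^{-c_3N^{1/4}/4}.
\end{equation}

\textit{Part four: the residue is small.} Write $[\omega]=2+|\omega|$, and let $\Gamma$ be the curve $s=i\omega-\frac2\ell\log[\omega]$, oriented upwards. On $\Gamma$ we have $\re\zeta\ge\ell^{-1}\log[\omega]$ and $e^{h|\sigma|}\le[\omega]^3$. The region to the left of $\Gamma$ lies in $D$.

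For large $h$, we have $|H_1|\ge c$ between $\Gamma$ and the axis. Indeed, $|e^{-s\ell}d^2|<10$ there. The factor $E_1$ tends to one in this region as $|\omega|\to\infty$, uniformly for $\ell\ge4$. For bounded $\omega$, the region shrinks to the axis as $h$ grows, and $E_1$ has no zeros on the axis.

Let $\phi(s)=\beta(s/\mu)^J$. By Jensen's inequality, $\phi(1)\ge2^{-J}$. Moreover,
\[
|\phi(s)|\le e^{\vep\max(-\sigma,0)}\min(1,2\mu/|s|)^J .
\]
Consider
\[
\Upsilon=\frac{s+2}{g_0}\,g^{-N}Y_N=(s+2)X_1+\frac{s+2}{g_0}\Big(\hat f_2+\sum_{l=1}^Ng^{-l}\hat f^y_l\Big).
\]
We evaluate $\frac1{2\pi i}\int_\Gamma\Upsilon\phi\,ds$ term by term, noting that $J\ge14$.

For the first term, close the contour to the right. The result is $-3\alpha\phi(1)$. For the sum over $l$, and for the part of $f_2$ supported in $[0,h-\vep]$, close it to the left. By~\eqref{g0}, these integrands are analytic and $O(|s|^{3-J})$ there, so they contribute zero. By~\eqref{g0} and~\eqref{lock}, the remaining part of $f_2$ contributes at most $C\mu^{10}\eta_N\En$.

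To bound the whole integral, apply Lemma~\ref{lemCh} to $\Psi=e^{2sh}H_1g^{-N}Y_N$, for which
\[
p_0=e^{2sh}(g_0\hat f_1+H_1\hat f_2),\qquad p_l=e^{2sh}H_1\hat f^y_l\quad(l\ge1).
\]
On $\Gamma$, \eqref{g0} gives $|\Upsilon|\le C[\omega]^5|\Psi|$. A comparison of Poisson kernels gives $\mathcal P(s)\le2\log[\omega]\,w(\omega)^2$, where $w(\omega)^2=\mathcal P(i\omega-1/\ell)$ and $\|w\|\le C\En$. Thus, on $\Gamma$,
\[
|\Upsilon\phi|\le C[\omega]^9w(\omega)\,2^{-N\vartheta}\min(1,2\mu/|\omega|)^J .
\]
Let $\vartheta_*$ be the minimum of $\vartheta$ on the part $|\omega|\le10\mu$ of $\Gamma$. Split the integral at $|\omega|=10\mu$ and apply the Cauchy--Schwarz inequality. This gives
\[
|\alpha|/\En\le C\,2^J\mu^{10}\big(5^{-J}+2^{-N\vartheta_*}+\eta_N\big).
\]

The first term is small, uniformly in $\mu\ge1$, when $C_2$ is large. Fix such a $C_2$; then $2^J\mu^{10}\le2(2\mu)^{C_2+10}$. If $\mu>1$, then
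\[
N\vartheta_*\ge\frac{cN\log(2\mu)}{h\mu^2}=cc_2^{-2}\log(2\mu),
\]
so the second term is small when $c_2$ is small. If $\mu=1$, then $0<\re\zeta\le C$ and $|\im\zeta|\le12$ on the relevant part of $\Gamma$. Hence $\vartheta_*\ge c$, and the second term is small for large $N$. The third term is small for large $N$, because $\mu\le\sqrt N$.

We conclude that $\Kr>0$ for all $r\le r_0$. Since $h=\Lambda/V_0$, the numbers $\mu$ and $\nu$ agree up to absolute factors. So do $r_0$ and $\Ord(n,\Lambda)$. \qed

\begin{thebibliography}{99}
\bibitem{KM} Kermack WO, McKendrick AG. A contribution to the mathematical theory of epidemics. \textit{Proc. R. Soc. Lond. A} 1927; 115: 700--721.
\bibitem{BC} Bellman R, Cooke KL. \textit{Differential-Difference Equations}. Academic Press; 1963.
\bibitem{MO} Manitius AZ, Olbrot AW. Finite spectrum assignment problem for systems with delays. \textit{IEEE Trans. Automat. Control} 1979; 24: 541--553.
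\bibitem{MKL} Melchor-Aguilar D, Kharitonov V, Lozano R. Stability conditions for integral delay systems. \textit{Int. J. Robust Nonlinear Control} 2010; 20: 1--15.
\bibitem{Kh} Kharitonov VL. \textit{Time-Delay Systems: Lyapunov Functionals and Matrices}. Birkh\"auser; 2013.
\bibitem{OEM} Ortiz R, Egorov A, Mondi\'e S. Necessary and sufficient stability conditions for integral delay systems. arXiv:2108.05854; 2021.
\bibitem{MEO} Mondi\'e S, Egorov A, Ortiz R. Lyapunov stability tests for integral delay systems. \textit{Annual Reviews in Control} 2025; 59.
\bibitem{GEM} Gomez MA, Egorov AV, Mondi\'e S. Lyapunov matrix based necessary and sufficient stability condition by finite number of mathematical operations for retarded type systems. \textit{Automatica} 2019; 108: 108475.
\bibitem{BGS} Bajodek M, Gouaisbaut F, Seuret A. Necessary and sufficient stability condition for time-delay systems arising from Legendre approximation. \textit{IEEE Trans. Automat. Control} 2023; 68: 6262--6269.
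\bibitem{PBM} Portilla G, Bajodek M, Mondi\'e S. Necessary and sufficient stability conditions for neutral-type delay systems: polynomial approximations. arXiv:2406.15581; 2024.
\bibitem{AB} Alexandrova IV, Belov AI. Synthesis of discretized Lyapunov functional method and the Lyapunov matrix approach for linear time delay systems. \textit{Automatica} 2025; 171: 111793.
\bibitem{Al} Aleksandrova IV. Delay Lyapunov matrix and the exponential test functions framework. arXiv:2612.07226; 2026.
\bibitem{GH} Gohberg I, Heinig G. On matrix integral operators on a finite interval with kernels depending on the difference of the arguments (in Russian). \textit{Rev. Roumaine Math. Pures Appl.} 1975; 20: 55--73.
\bibitem{EGL} Ellis RL, Gohberg I, Lay DC. Distribution of zeros of matrix-valued continuous analogues of orthogonal polynomials. \textit{Oper. Theory Adv. Appl.} 1992; 58: 26--70.
\bibitem{Dym} Dym H. On the zeros of some continuous analogues of matrix orthogonal polynomials and a related extension problem with negative squares. \textit{Comm. Pure Appl. Math.} 1994; 47: 207--256.
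\bibitem{Si} Simon B. \textit{Trace Ideals and Their Applications}. 2nd ed. American Mathematical Society; 2005.
\bibitem{Ga} Garnett JB. \textit{Bounded Analytic Functions}. Revised ed. Springer; 2007.
\end{thebibliography}

\end{document}
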